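\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\vzero{{\bm{0}}}\def\vone{{\bm{1}}}\def\vgamma{{\bm{\gamma}}}
\def\va{{\bm{a}}}\def\vb{{\bm{b}}}\def\vd{{\bm{d}}}\def\ve{{\bm{e}}}
\def\vf{{\bm{f}}}\def\vs{{\bm{s}}}\def\vt{{\bm{t}}}\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}\def\vy{{\bm{y}}}\def\vz{{\bm{z}}}
\def\mA{{\bm{A}}}\def\mD{{\bm{D}}}\def\mE{{\bm{E}}}\def\mF{{\bm{F}}}
\def\mG{{\bm{G}}}\def\mH{{\bm{H}}}\def\mI{{\bm{I}}}\def\mJ{{\bm{J}}}
\def\mL{{\bm{L}}}\def\mM{{\bm{M}}}\def\mP{{\bm{P}}}\def\mT{{\bm{T}}}
\def\mU{{\bm{U}}}\def\mV{{\bm{V}}}\def\mSigma{{\bm{\Sigma}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
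\newcommand{\norm}[1]{\|#1\|}
\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\range}{\mathrm{range}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Tight Convergence Bounds\\ for the Classical Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz method solves a linear system $\mA\vx=\vb$ by projecting onto its equations in cyclic order. Yu and Diakonikolas recently characterized its worst-case convergence exactly and obtained $O(1/k)$ bounds on the average and last-iterate squared residuals in terms of row correlations. We give a short, self-contained proof of their main theorem, with the same assumptions and constants. All the identities needed for one cycle are read off from the fact that an equation holds immediately after it is used. The last-iterate bound then follows from the average bound by a single application of the Cauchy--Schwarz inequality. Separately, we show that the rank factor introduced by this step is necessary, up to a universal constant.
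\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{eq:prob}\tag{P}
    \mA\vx=\vb,
\end{equation}
where $\mA\in\R^{m\times n}$ has nonzero rows $\va_1,\dots,\va_m$ and $\vb$ has entries $\vb^{(1)},\dots,\vb^{(m)}$. The method of Kaczmarz \cite{kaczmarz} enforces the equations one after another. Its $k^{\mathrm{th}}$ cycle starts at $\vx_{k,0}=\vx_k$, computes
\begin{equation}\label{eq:update}
    \vx_{k,i}=\vx_{k,i-1}-\frac{\innp{\va_i,\vx_{k,i-1}}-\vb^{(i)}}{\norm{\va_i}^2}\,\va_i,\qquad i\in[m]:=\{1,\dots,m\},
\end{equation}
and returns $\vx_{k+1}=\vx_{k,m}$.

The speed of the method depends on the angles between the rows and on the order in which they are visited. Yu and Diakonikolas \cite{yd} gave convergence bounds that reflect both. The purpose of this note is to give a simpler proof of their main theorem. We first set up the notation needed to state it.

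\subsection{Preliminaries}\label{sec:prelims}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\op$ for the operator norm. Let $\hat{\mA}$ be the matrix with rows $\hat{\va}_i:=\va_i/\norm{\va_i}$, let $\cS:=\range(\mA^\top)$ be the row space, and let $r:=\dim\cS$. Given $\vx_0$, we always denote by $\vx^*$ the solution of \eqref{eq:prob} nearest to $\vx_0$. The solution set is a translate of $\cS^\perp$, so as $\vx_0$ varies, the initial error $\vx_0-\vx^*$ ranges over exactly $\cS$.

Step $i$ of \eqref{eq:update} multiplies the error by the orthogonal projection $\mP_i:=\mI_n-\hat{\va}_i\hat{\va}_i^\top$. Hence
\[
    \vx_k-\vx^*=\mG^k(\vx_0-\vx^*),\qquad \mG:=\mP_m\cdots\mP_1 .
\]
Like each of its factors, $\mG$ maps $\cS$ into $\cS$ and does not increase norms. Also $\mG\hat{\va}_1=\vzero$, because $\mP_1\hat{\va}_1=\vzero$.

Let $\mA=\mU\mSigma\mV^\top$ be a compact singular value decomposition. Thus $\mU$ and $\mV$ each have $r$ orthonormal columns, and those of $\mV$ span $\cS$. The theorem involves the matrices $\mL\in\R^{m\times m}$ and $\mM\in\R^{r\times r}$ given by
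\begin{equation}\label{eq:LM}
    \mL^{(i,j)}:=\begin{cases}\innp{\hat{\va}_i,\hat{\va}_j}, & j\le i,\\ 0, & j>i,\end{cases}
    \qquad
    \mM:=\mI_r-(\hat{\mA}\mV)^\top\mL^{-1}\hat{\mA}\mV .
\end{equation}
The inverse exists since $\mL$ is triangular with unit diagonal.

\subsection{Contributions}

We prove the following result, which is \cite[Theorem 1]{yd} in full.

\begin{theorem}[Main Theorem; Yu and Diakonikolas]\label{thm:main}
Let \eqref{eq:prob} be consistent, let $r=\rank(\mA)$, take $\mL$ and $\mM$ from \eqref{eq:LM}, and put $C:=\max_{i\in[m]}\norm{\va_i}^2\,\norm{\mL-\mI_m}_\op^2$. For all $k\ge0$, the iterates of \eqref{eq:update} satisfy
\begin{equation}\label{eq:sup}
    \sup_{\vx_0\neq\vx^*}\frac{\norm{\vx_k-\vx^*}}{\norm{\vx_0-\vx^*}}=\norm{\mM^k}_\op,
    \qquad
    \sup_{\vx_0\neq\vx^*}\frac{\norm{\mA\vx_k-\vb}}{\norm{\vx_0-\vx^*}}=\norm{\mSigma\mM^k}_\op,
\end{equation}
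and, for every $\vx_0$,
\begin{equation}\label{eq:energy}
    \frac{1}{k+1}\sum_{j=0}^k\norm{\mL^{-1}\hat{\mA}(\vx_j-\vx^*)}^2
    =\frac{\norm{\vx_0-\vx^*}^2-\norm{\vx_{k+1}-\vx^*}^2}{k+1}.
\end{equation}
Moreover, for all $k\ge1$ and every $\vx_0$,
\begin{gather}
    \norm{\mA\vx_k-\vb}^2\le\min\Big\{\norm{\mSigma\mM}_\op^2\norm{\mM^{k-1}}_\op^2,\ \frac{(r-1)\,C}{k}\Big\}\norm{\vx_0-\vx^*}^2,\label{eq:last}\\
    \frac1k\sum_{j=1}^k\norm{\mA(\vx_j-\vx^*)}^2\le\frac{C}{k}\,\norm{\vx_0-\vx^*}^2.\label{eq:avg}
\end{gather}
\end{theorem}

The proof in \cite{yd} is the only earlier one we know of. It is already elementary, but it rests on several matrix calculations, which we avoid as follows.

\begin{enumerate}
    \item \emph{One orthogonality relation gives the residuals at both ends of a cycle.} In \cite{yd}, the residual at the end of a cycle is found by deriving the iteration matrix, converting it into a recursion for residuals, and simplifying with a separate claim about $\hat{\mA}\hat{\mA}^\top$. We instead express the $i^{\mathrm{th}}$ intermediate error from both ends of the cycle and take its inner product with $\hat{\va}_i$, which is zero.

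    \item \emph{The last-iterate bound is a corollary of the average bound.} In \cite{yd}, it has its own argument: a second telescoping sum for Frobenius norms of projected matrix powers, a proof that the summands are monotone, and a return to the operator norm. We regard $\vx_k$ as the $j^{\mathrm{th}}$ iterate of a run restarted at $\vx_{k-j}$, apply Cauchy--Schwarz, and average over $j$.

    \item \emph{The argument takes place in the original space.} In \cite{yd}, the error is tracked along each singular vector, and the kernel vector responsible for the factor $r-1$ is verified from the formula for $\mM$. For a product of projections, that kernel vector is evident. Singular vectors enter only once, to put the answer in the form \eqref{eq:sup}.
\end{enumerate}

One might hope to simplify further by bounding the last residual directly by the average one, with no factor $r-1$. In \Cref{sec:tightness} we show that this is impossible: for every $r\ge2$, the sublinear bound in \eqref{eq:last} is attained within a factor of $37$. The tightness examples given for this bound in \cite{yd} have ranks two and three.

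\subsection{Related Work}

The identities describing one cycle are not new. The description of a cycle as a product of projections is classical; see Tanabe \cite{tanabe}. A cycle is also a Gauss--Seidel sweep for $\mA\mA^\top$ \cite{be}, and the formula $\mG=\mI_n-\hat{\mA}^\top\mL^{-1}\hat{\mA}$ appears, up to row scaling, in Elfving and Nikazad \cite{en}. In that language, the second identity of \Cref{lem:cycle} is the familiar expression of the residual after a sweep through the strictly upper triangular part of the matrix. Hansen and Hochstenbach \cite{hh} study $\mG$ on the row space and record that $\mG\va_1=\vzero$. All three identities of \Cref{lem:cycle} occur in \cite{yd}, and the way we combine them to obtain \eqref{eq:energy} and \eqref{eq:avg} is taken from there.

Last-iterate bounds proportional to the dimension and to $1/k$ go back to Evron et al.\ \cite{evron}, who obtained them for cyclic projections from a monotone sequence of traces. The Frobenius-norm argument of \cite{yd} is of the same kind. Our sum over a basis is also a trace, and our restart uses the same nonexpansiveness that underlies their monotonicity. The idea of counting dimensions thus belongs to these works, and our contribution is the shorter route to it. Swartworth et al.\ \cite{swartworth} use the numerical range to prove a rank-free estimate, which in our notation reads $\norm{\hat{\mA}(\vx_k-\vx^*)}^2=O(m^3/k)\norm{\vx_0-\vx^*}^2$. It does not involve row correlations and does not imply \eqref{eq:last}.

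\section{Main results}

We first describe a single cycle (\Cref{lem:cycle}) and then deduce \Cref{thm:main}. These two proofs use nothing beyond \Cref{sec:prelims}. The example in \Cref{sec:tightness} is a complement and is not needed for the theorem.

\begin{lemma}[Main Lemma]\label{lem:cycle}
For any $\vd\in\R^n$ and $\vs:=\mL^{-1}\hat{\mA}\vd$,
\[
    \text{(a)}\ \ \mG\vd=\vd-\hat{\mA}^\top\vs,\qquad
    \text{(b)}\ \ \hat{\mA}\mG\vd=-(\mL-\mI_m)^\top\vs,\qquad
    \text{(c)}\ \ \norm{\vs}^2=\norm{\vd}^2-\norm{\mG\vd}^2 .
\]
\end{lemma}

\begin{proof}
Let $\vd_0:=\vd$ and $\vd_i:=\mP_i\vd_{i-1}=\vd_{i-1}-t_i\hat{\va}_i$, where $\vt=(t_1,\dots,t_m)^\top$ collects the signed step lengths. Since $\vd_m=\mG\vd$, we can reach $\vd_i$ from either end of the cycle:
\begin{equation}\label{eq:two-ends}
    \vd-\sum_{j\le i}t_j\hat{\va}_j\;=\;\vd_i\;=\;\mG\vd+\sum_{j>i}t_j\hat{\va}_j .
\end{equation}
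Now $\vd_i\perp\hat{\va}_i$. Taking the inner product of \eqref{eq:two-ends} with $\hat{\va}_i$, for each $i\in[m]$, therefore gives
\[
    \hat{\mA}\vd-\mL\vt\;=\;\vzero\;=\;\hat{\mA}\mG\vd+(\mL-\mI_m)^\top\vt .
\]
The left equality says that $\vt=\vs$. The right equality is then (b), and \eqref{eq:two-ends} with $i=m$ is (a). The same orthogonality gives $t_i^2=\norm{\vd_{i-1}}^2-\norm{\vd_i}^2$, which sums to (c).
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
\emph{Exact rates.} By (a) and $\hat{\mA}^\top=\mV\mV^\top\hat{\mA}^\top$, we have $\mG\mV=\mV-\hat{\mA}^\top\mL^{-1}\hat{\mA}\mV=\mV\mM$. Write $\vx_0-\vx^*=\mV\ve$, where $\ve$ ranges over $\R^r$. Then
\[
    \vx_k-\vx^*=\mV\mM^k\ve,\qquad \mA\vx_k-\vb=\mU\mSigma\mM^k\ve .
\]
As $\mU$ and $\mV$ preserve norms, \eqref{eq:sup} follows. So does the first bound in \eqref{eq:last}, since $\mSigma\mM^k=(\mSigma\mM)\mM^{k-1}$.

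\emph{Averages.} Summing (c) over $\vd=\vx_0-\vx^*,\dots,\vx_k-\vx^*$ gives \eqref{eq:energy}. By (b) and (c), every $\vd\in\R^n$ satisfies $\norm{\mA\mG\vd}^2\le\max_i\norm{\va_i}^2\norm{\hat{\mA}\mG\vd}^2\le C(\norm{\vd}^2-\norm{\mG\vd}^2)$. Summing this along $\vd,\mG\vd,\dots,\mG^{k-1}\vd$ gives
\begin{equation}\label{eq:sum}
    \sum_{j=1}^k\norm{\mA\mG^j\vd}^2\le C\norm{\vd}^2,
\end{equation}
which is \eqref{eq:avg} when $\vd=\vx_0-\vx^*$.

\emph{Last iterate.} Extend $\vw_1:=\hat{\va}_1$ to an orthonormal basis $\vw_1,\dots,\vw_r$ of $\cS$. For any $j\in[k]$, we have $\mA\vx_k-\vb=\mA\mG^j\vy$, where $\vy:=\vx_{k-j}-\vx^*$ lies in $\cS$ and $\norm{\vy}\le\norm{\vx_0-\vx^*}$. Since $\mG\vw_1=\vzero$, Cauchy--Schwarz gives
\[
    \norm{\mA\vx_k-\vb}^2=\Big\|\sum_{\ell=2}^r\innp{\vy,\vw_\ell}\,\mA\mG^j\vw_\ell\Big\|^2
    \le\norm{\vx_0-\vx^*}^2\sum_{\ell=2}^r\norm{\mA\mG^j\vw_\ell}^2 .
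\]
Average over $j\in[k]$. By \eqref{eq:sum}, each of the $r-1$ terms of the last sum has average at most $C/k$, which proves the second bound in \eqref{eq:last}.
\end{proof}

\begin{remark}
Two refinements need no further argument. Since $\mA=\mD\hat{\mA}$ with $\mD:=\diag(\norm{\va_1},\dots,\norm{\va_m})$, identity (b) lets us lower $C$ to $\norm{(\mL-\mI_m)\mD}_\op^2$. If the basis of $\cS$ is chosen to begin with a basis of $\cS\cap\ker\mG$, then $r-1$ is lowered to $\rank(\mM)$.
\end{remark}

\subsection{Discussion of Tightness of the Rank Factor}\label{sec:tightness}

The sum over a basis in the last step may look wasteful. In the worst case, it loses only a constant factor.

\begin{proposition}\label{prop:tight}
For every $r\ge2$ and every sufficiently large $k$ (depending on $r$), there are a consistent system of rank $r$ with unit rows and an initial point $\vx_0$ such that
\[
    \norm{\mA\vx_k-\vb}^2>\frac{1}{37}\cdot\frac{(r-1)\,C}{k}\,\norm{\vx_0-\vx^*}^2 .
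\]
\end{proposition}

The rows in our example first move out and back along an arc, as in the back-and-forth instance of \cite{evron}. They then traverse a small loop, which rotates the error almost without loss (the familiar geometric-phase effect). The rotation creates $r-1$ modes that decay at nearly equal rates and can be brought into phase at cycle $k$.

We use first-order perturbation theory \cite[Chapter II]{kato} in the following form. If $\mJ$ has simple eigenvalues $\lambda_\ell$ with orthonormal eigenvectors $\vf_\ell$, then, as $\delta\to0$, the matrix $\mJ+\delta\mE$ has eigenvalues $\lambda_\ell+\delta\vf_\ell^*\mE\vf_\ell+O(\delta^2)$ with eigenvectors $\vf_\ell+O(\delta)$.

\begin{proof}
\emph{Nearly parallel rows.} Put $q:=r-1$ and fix $\vz_0,\dots,\vz_m\in\R^q$ with $\vz_0=\vz_m=\vzero$. Let $\vb=\vzero$ and
\[
    \va_j:=\frac{(1,\epsilon\vz_j)}{\sqrt{1+\epsilon^2\norm{\vz_j}^2}}\in\R^r\quad(j\in[m]),\qquad \epsilon^2:=\frac1{2k},\qquad
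    \mH:=\sum_{j=1}^m\vz_j(\vz_j-\vz_{j-1})^\top .
\]
Since $\va_m=(1,\vzero)$, we have $\mG(0,\vy)=(0,\mT\vy)$ for some $q\times q$ matrix $\mT$. Let $\vy$ be a unit vector and $\vd=(0,\vy)$. As $\epsilon\to0$, the entries of $\mA\vd$ are $\epsilon\innp{\vz_j,\vy}+O(\epsilon^3)$, and the entries of $\mL$ on and below the diagonal are $1+O(\epsilon^2)$. So $\vs=\mL^{-1}\mA\vd$ has entries $\epsilon\innp{\vz_j-\vz_{j-1},\vy}+O(\epsilon^3)$, and \Cref{lem:cycle}(a) gives $\mT=\mI_q-\epsilon^2\mH+O(\epsilon^4)$. Thus $\mT^k\to\exp(-\mH/2)$, and for $\vx_0=(0,\vy)$,
\begin{equation}\label{eq:limit}
    \lim_{k\to\infty}k\norm{\mA\vx_k}^2=\frac12\sum_{j=1}^m\innp{\vz_j,\exp(-\mH/2)\vy}^2 .
\end{equation}

\emph{Choice of the points.} Let $\vone\in\R^q$ be the all-ones vector. Let $\vgamma(t)\in\R^q$ list the pairs $(\cos(2\pi\ell t)-1,\ \sin(2\pi\ell t))$ for $\ell=1,\dots,\lfloor q/2\rfloor$, followed by a zero if $q$ is odd. For $\rho>0$ and a positive integer $p$, take $m=3p$ and
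\[
    \vz_j:=\frac{\min\{j,2p-j\}}{\sqrt p}\,\vone\quad(0\le j\le2p),\qquad
    \vz_{2p+j}:=\rho\,\vgamma(j/p)\quad(1\le j\le p).
\]
The first $2p$ terms of $\mH$ sum to $\vone\vone^\top$, and the others form a Riemann--Stieltjes sum. Hence, as $p\to\infty$,
\[
    \mH\to\mH_\rho:=\vone\vone^\top+\rho^2\mJ,\qquad \mJ:=\int_0^1\vgamma(t)\vgamma'(t)^\top\,\mathrm{d}t .
\]
The matrix $\mJ$ is block diagonal, with blocks $\pi\ell\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and a final zero entry if $q$ is odd. Its eigenvalues are simple and have zero real part, and its orthonormal eigenvectors satisfy $|\vone^\top\vf_\ell|=1$. Apply the perturbation formula with $\mE=\vone\vone^\top$ and $\delta=\rho^{-2}$. For large $\rho$, it gives $\mH_\rho=\mF_\rho\,\diag(\mu_\ell)\,\mF_\rho^{-1}$, where, as $\rho\to\infty$, $\mathrm{Re}\,\mu_\ell\to1$ and $\mF_\rho$ tends to the unitary matrix with columns $\vf_\ell$. Consequently,
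\[
    \norm{\vone^\top\exp(-\mH_\rho/2)}^2=\norm{\vone^\top\mF_\rho\,\diag(\mathrm{e}^{-\mu_\ell/2})\,\mF_\rho^{-1}}^2\to\frac q{\mathrm{e}}>\frac{27q}{74}.
\]
We can therefore fix $\rho$, then $p$, then a unit vector $\vy$, so that $\mH$ is invertible and $\innp{\vone,\exp(-\mH/2)\vy}^2>27q/74$.

\emph{The lower bound.} Because $\mH$ is invertible, the $\vz_j$ span $\R^q$. So $\rank(\mA)=r$, $\vx^*=\vzero$, and $\norm{\vx_0-\vx^*}=1$. Keep only the terms $j\le2p$ in \eqref{eq:limit}, and use $\frac1p\sum_{j=1}^{2p}\min\{j,2p-j\}^2=\frac{2p^2+1}{3}>\frac{2m^2}{27}$. This shows that the limit exceeds $qm^2/74$. The claim follows, since $C\le\sum_{i<j}\innp{\va_i,\va_j}^2\le m^2/2$.
\end{proof}

\section{Conclusion}

The main theorem of \cite{yd} follows from the orthogonality of each intermediate error to the row just used, one telescoping sum, and the Cauchy--Schwarz inequality. The resulting dependence on the rank is optimal up to a constant. Our example uses many nearly parallel rows, and we do not know whether the rank factor can be reduced when the rows are only weakly correlated.

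\end{document}
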